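# Parallel Belief Revision by Unrelated Evidence: Ranks and the Limits of Order Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler & Booth have proposed to obtain iterated parallel revision by aggregating the plausibility orders that result from serial revisions, and so to do without Spohn's ranking functions. We show that the intuition behind parallel revision leads back to ranks. We consider agents who start from ignorance and receive consistent inputs, in a language with infinitely many atoms. To AGM and one postulate of Delgrande & Jin we add two requirements: the names of atoms do not matter, and bodies of evidence with disjoint vocabularies do not interfere. These four postulates hold exactly when revision is conditionalisation of ranks that lie in an ordered abelian group, add across disjoint vocabularies and respect renaming. A further Archimedean postulate holds exactly when the ranks can be taken to be real. Under all five postulates, no function of the input, the prior order and the serial posterior orders yields the parallel posterior order. Under the four alone, an operator on total preorders must revise lexicographically by every disbelieved sentence. All TeamQueue operators violate non-interference on three atoms.

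## 1 Introduction

Someone who is told that two unrelated devices work, and later that one of them does not, should go on believing that the other does. Delgrande & Jin [7] used cases of this kind to argue that *parallel* revision by a set of sentences differs, under iteration, from *serial* revision by its conjunction. They supported their postulates with a construction based on ranking functions [21]. Chandler & Booth [5] found the foundations of that formalism unclear and offered an ordinal alternative: revise by each sentence separately, then aggregate the resulting orders.

Both papers show that a construction satisfies certain postulates. This leaves open whether the arithmetic of ranks is a convenience, or something to which the motivating intuition already commits us.

We answer this question for states reached from ignorance by consistent inputs, given an unlimited supply of atoms. We state the intuition as a postulate and combine it with AGM, a postulate accepted in both papers, and symmetry between atoms. The four together are equivalent to a representation by ranks in an ordered abelian group (Theorem 1). An Archimedean postulate makes the ranks real and unique up to scale (Theorem 2).

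We then draw two conclusions about ordinal methods. No Archimedean operator satisfying the four postulates can be obtained by aggregating its own serial revisions, whatever the aggregator (Theorem 3). And any operator on total preorders that satisfies the four gives a disbelieved input priority over all earlier evidence (Theorem 4). This reproduces the defect for which Chandler & Booth rejected one of Delgrande & Jin's postulates.

Section 2 supplies the background and Section 3 introduces the new postulates. Section 4 gives the representation and Section 5 its consequences for order aggregation. Section 6 concludes. The proofs are collected in the appendix.

## 2 Background on parallel belief revision

Unless otherwise stated, the language $L$ is built from countably infinitely many atoms, without constants. A *vocabulary* is a finite nonempty set $V$ of atoms. Its sentences form $L_V$ and its valuations, or worlds, form $W_V$. The set of valuations of all atoms is $W$. We let a member or subset of $W_V$ also stand for a sentence of $L_V$ that defines it.

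A belief state $\Psi$ has no assumed structure beyond a deductively closed belief set $[\Psi]$. An *input* is a finite consistent set $S$ of sentences, and $(S\mid x)$ is the set of its members that are true at $x$. A parallel revision operator $\circledast$ maps a state and an input to a state, with $\Psi\circledast\varnothing=\Psi$.

We fix a state of ignorance $\Psi_0$, with $[\Psi_0]=\mathrm{Cn}(\varnothing)$. A *history* $h$ is a finite sequence of inputs, and $h\cdot S$ is its extension by $S$. It is *over* $V$ if its sentences lie in $L_V$. It leads from $\Psi_0$ to a state $\Psi_h$, whose belief set we write $[h]$. All our postulates and conclusions concern these states.

### 2.1 Single-step parallel revision

We follow [5, 7] in assuming:

> **(AGM$^\circledast$)** Revision by singletons satisfies the AGM postulates [1], and $[\Psi\circledast S]=[\Psi\circledast\{\bigwedge S\}]$ for nonempty $S$.

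By the representation theorem of [9], each history $h$ over $V$ then determines a total preorder (TPO) $\preccurlyeq_h$ on $W_V$. For every input $S\subseteq L_V$, the models of $[h\cdot S]\cap L_V$ are the $\preccurlyeq_h$-minimal models of $S$. We write $\prec_h$ and $\sim_h$ for the strict and symmetric parts, and call the $\sim_h$-classes *levels*. The vocabulary is always understood to contain the atoms of the histories and inputs at issue.

### 2.2 Iterated parallel revision

The following principles are endorsed in both [5] and [7]:

> **(PC3$^\circledast_\preccurlyeq$)** If $(S\mid y)\subseteq(S\mid x)$ and $x\prec_h y$, then $x\prec_{h\cdot S}y$.
>
> **(PC4$^\circledast_\preccurlyeq$)** If $(S\mid y)\subseteq(S\mid x)$ and $x\preccurlyeq_h y$, then $x\preccurlyeq_{h\cdot S}y$.

For singletons they amount to the Darwiche–Pearl (DP) postulates [6]. Two DP operators will be needed. *Natural* revision by $A$ moves the minimal $A$-worlds to the bottom and changes nothing else [3]. *Lexicographic* revision puts all $A$-worlds below all others, keeping the prior order within each group [17].

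Delgrande & Jin also propose the following, where $\neg S=\{\neg A\mid A\in S\}$ and we require the inputs to be consistent:

> **(P$^\circledast_{\mathrm b}$)** If $S_1\cup S_2$ is consistent, then $S_1\subseteq[h\cdot(S_1\cup\neg S_2)\cdot S_2]$.

Chandler & Booth object that it ignores known correlations. An agent convinced of $p\leftrightarrow q$, who learns $\{p,q\}$ and then $\neg q$, should be allowed to give up $p$.

Their own proposal, for finite languages and $S=\{A_1,\dots,A_n\}$, is:

> **(Agg$^\circledast_\preccurlyeq$)** $\preccurlyeq_{\Psi\circledast S}\;=\;\oplus\{\preccurlyeq_{\Psi*A_1},\dots,\preccurlyeq_{\Psi*A_n}\}*'\bigwedge S$.

Here $*$ and $*'$ are serial AGM and DP operators, and $\oplus$ is a *TeamQueue* (TQ) aggregator. Such an aggregator builds its output from the bottom up. To form a level, it selects one or more of the input orders and unites their minimal sets among the worlds not yet placed. The resulting *TQ operators* satisfy (AGM), (PC3) and (PC4), and need not satisfy (P) [5].

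## 3 Parallel revision by unrelated evidence

The standard motivating example concerns a circuit with two components [15]. Let us add a third.

**Example 1.** We know nothing about an adder, a multiplier and a divider. We are told, at once, that each works. We then learn that one of them is broken. We should still believe that the other two work.

The reason is that nothing we have heard connects the components. To express this generally, let $h\otimes g$ be the history whose $t$-th input is the union of the $t$-th inputs of $h$ and $g$. The shorter history is first padded at the end with empty inputs.

> **(Irr$^\circledast_{\mathrm b}$)** If $h$ and $g$ are over disjoint vocabularies $V$ and $U$, then $[h\otimes g]\cap L_V=[h]\cap L_V$.

This adapts Parikh's idea of language splitting [18], which Kern-Isberner & Brewka [11] extended to iterated revision. It applies only when the agent's *entire evidence* splits. It therefore escapes the objection to (P): once $p\leftrightarrow q$ has been learnt, $p$ and $q$ can no longer be separated.

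TQ operators cannot deliver the verdict of Example 1 for every choice of broken component.

**Proposition 1.** *For every TQ operator on a finite language with at least three atoms, there are distinct atoms $p,q,r$ such that $q\notin[(\Psi_0\circledast\{p,q,r\})\circledast\{\neg r\}]$. Hence no such operator satisfies (Irr).*

Our other new postulate says that an initially ignorant agent attaches no significance to the names of atoms.

> **(Sym$^\circledast_{\mathrm b}$)** For every permutation $\pi$ of the atoms, $[\pi h]=\pi[h]$.

**Definition 1.** An operator is *separable* iff it satisfies (AGM), (PC4), (Irr) and (Sym).

## 4 Ranks via parallel revision

An *ordered abelian group* is an abelian group with a total order that is preserved by addition.

**Definition 2.** A *rank representation* of $\circledast$ consists of an ordered abelian group $G$ and functions $\kappa_h:W\to G$, one for each history, satisfying the conditions below. Here $\kappa_h(S)$ is the least rank of a model of $S$, and likewise for sentences.

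> **(R1)** $\kappa_h$ depends only on the atoms of $h$ and has minimum $0$. The set $[h]$ consists of the sentences true at all worlds of rank $0$.
>
> **(R2)** For all $h$ and $S$ there is a *penalty function* $f:2^S\to G$, nondecreasing under inclusion and with $f(\varnothing)=0$, such that
> $$\kappa_{h\cdot S}(x)=\kappa_h(x)-\kappa_h(S)+f\big(S\setminus(S\mid x)\big).$$
> This value is positive whenever $x$ falsifies a member of $S$.
>
> **(R3)** If $h$ and $g$ are over disjoint vocabularies, then $\kappa_{h\otimes g}=\kappa_h+\kappa_g$.
>
> **(R4)** $\kappa_{\pi h}(\pi x)=\kappa_h(x)$ for every permutation $\pi$ of the atoms.

Call a maximal set of worlds that agree on all members of $S$ a *cell* of $S$. Condition (R2) shifts each cell rigidly. This is Spohn's generalised conditionalisation [21], with values in $G$.

**Theorem 1.** *An operator is separable iff it has a rank representation. The representation is unique up to an order isomorphism of the group generated by the ranks.*

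In particular, separable operators satisfy (PC3), and hence the parallel DP postulates of [5]. They also reach every TPO on $W_V$: revise by the unions of its initial levels, from the largest union to the smallest.

Ranking constructions are known to satisfy splitting and independence postulates [11, 12, 13]. Kern-Isberner's principle of conditional preservation explains the additive form of such constructions once ranks are given [10]. Theorem 1 obtains the ranks themselves from the postulates.

The closest earlier result of that kind is Hild & Spohn's measurement of ranks by iterated contraction [8], which rests on difference measurement and on Archimedean and richness conditions. Here the only richness needed is a supply of fresh atoms. We feed copies of a history to the agent simultaneously, and use the copies to measure one another. The step from symmetry and separability to an ordered group is familiar from social choice and decision theory [19, 20], and we borrow it from there.

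The simultaneity matters, as the serial analogue of the theorem is false.

**Proposition 2.** *Some serial AGM and DP operator satisfies all instances of (Sym) and (Irr) in which every input has at most one member, but admits no ranks satisfying (R1) and (R2).*

The group $G$ may contain elements that are infinitely larger than others. The next postulate excludes this. It says that one mistake, however surprising, is more plausible than sufficiently many unrelated mistakes.

> **(Arch$^\circledast_{\mathrm b}$)** Let $A$ and $B$ be consistent sentences with $\neg A\in[h]$ and $\neg B\in[g]$. Then for some $n\ge1$,
> $$B\in\big[(h_1\otimes\dots\otimes h_n\otimes g)\cdot\{(A_1\wedge\dots\wedge A_n)\vee B\}\big],$$
> where the $(h_i,A_i)$ are renamed copies of $(h,A)$ that share no atoms with each other or with $(g,B)$.

**Theorem 2.** *A separable operator satisfies (Arch) iff it has a real-valued rank representation. In that case:*

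*(a) the representation is unique up to a positive factor;*

*(b) inserting empty inputs into $h$ does not change $\kappa_h$;*

*(c) if $\Psi_h=\Psi_g$, then $\kappa_h=\kappa_g$;*

*(d) histories over two atoms lead to infinitely many distinct states.*

By (b) and (R3), the relative timing of unrelated evidence has no effect on ranks. By (c), a state must encode a ranking function, whatever else it contains.

The five postulates are consistent, and they do not bring back (P). Let a state be a function $\kappa:W\to\mathbb R$ with minimum $0$ that depends on finitely many atoms. Put
$$(\kappa\circledast S)(x)=\kappa(x)-\kappa(S)+\sum_{A\in S,\ x\not\models A}w_A .$$
The weights minimise $\sum_A w_A^2$, subject to two constraints: each $w_A\ge1$, and the displayed value is at least $1$ wherever a member of $S$ is false. This *least-squares operator* is a real-valued c-revision [10, 12] with a particular choice of weights. For singletons it gives $w_A=\kappa(A)+1$, which is the rule of Darwiche & Pearl [6].

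**Proposition 3.** *The least-squares operator is separable, satisfies (Arch) and violates (P).*

## 5 The limits of order aggregation

One might hope to answer Proposition 1 by choosing a better aggregator. We therefore allow an arbitrary one, and let it consult the prior order and the input as well.

**Definition 3.** In what follows, $V$ is any vocabulary, $h$ and $g$ are any histories over $V$, and $S\subseteq L_V$ is any input.

- An operator is *aggregative* iff $\preccurlyeq_{h\cdot S}\,=\,\preccurlyeq_{g\cdot S}$ whenever $\preccurlyeq_h\,=\,\preccurlyeq_g$ and $\preccurlyeq_{h\cdot\{A\}}\,=\,\preccurlyeq_{g\cdot\{A\}}$ for all $A\in S$.
- It is *ordinal* iff $\preccurlyeq_{h\cdot S}\,=\,\preccurlyeq_{g\cdot S}$ whenever $\preccurlyeq_h\,=\,\preccurlyeq_g$.

Ordinal operators are aggregative. The scheme (Agg) is ordinal, for any aggregator, when $*$ and $*'$ are operators on TPOs. It is aggregative, for any AGM operator $*$, when $*'$ is natural revision and the aggregator returns a single order unchanged. This covers both choices of $*'$ suggested in [5].

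**Theorem 3.** *No separable operator that satisfies (Arch) is aggregative.*

Without (Arch), even ordinal separable operators exist. One orders worlds by the number of members of $S$ that they falsify, and breaks ties by the prior order. It is represented in $\mathbb Z[\omega]$, ordered by leading coefficients, with penalty $f(T)=|T|\,\omega^t$ at step $t$.

The next theorem shows that all ordinal separable operators have an all-or-nothing character. Between two cells, the input either overrides the prior order completely or merely breaks its ties.

**Theorem 4.** *Let $\circledast$ be separable and ordinal. For all $h$ and $S$, there are TPOs $\sqsubseteq_1$ and $\sqsubseteq_2$ on the subsets of $S$ such that $\preccurlyeq_{h\cdot S}$ compares worlds $x$ and $y$*

1. *first, by applying $\sqsubseteq_1$ to $(S\mid x)$ and $(S\mid y)$;*
2. *in case of a tie, by $\preccurlyeq_h$;*
3. *in case of a further tie, by applying $\sqsubseteq_2$ to $(S\mid x)$ and $(S\mid y)$.*

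*In particular, if $A$ is consistent and $\neg A\in[h]$, then $\preccurlyeq_{h\cdot\{A\}}$ is the lexicographic revision of $\preccurlyeq_h$ by $A$.*

This has the same cost as (P).

**Example 2.** We have been assured, many times over, that the adder works iff the multiplier does. We believe both to be broken. We are then told that the adder works, and afterwards that the multiplier does not.

It seems permissible to keep the correlation and conclude that the adder is broken after all. By Theorem 4, no ordinal separable operator permits this, however often the correlation was affirmed. The least-squares operator does. After the inputs $p\leftrightarrow q$, $p\leftrightarrow q$, $\neg p\wedge\neg q$ and $p$, it gives rank $1$ to $\neg p\wedge\neg q$ and rank $2$ to $p\wedge\neg q$.

Booth & Chandler [2] have argued from examples against identifying states with TPOs, and Kern-Isberner *et al.* [14] study when revision respects the ordinal equivalence of given ranking functions. Chandler & Booth [4] obtain a classification of serial operators that resembles Theorem 4, by assuming forms of independence of irrelevant alternatives. Theorem 4 makes no such assumption: the comparison of two worlds may depend on the entire prior order.

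Finally, Theorems 1 and 4 have consequences for the finite languages of [5].

**Corollary 1.** *Let $\mathcal H$ be a finite set of histories over $V$, closed under initial segments. There is a number $N$ such that the following hold for every separable operator on a language that includes $V$ and has at least $N$ atoms.*

*(a) There are integer-valued functions $\kappa_h$, for $h\in\mathcal H$, that induce the orders $\preccurlyeq_h$ and satisfy all instances of (R1)–(R4) involving only members of $\mathcal H$.*

*(b) If the operator is ordinal, the conclusion of Theorem 4 holds whenever $h\cdot S\in\mathcal H$.*

## 6 Concluding comments

Parallel revision was introduced to protect beliefs from the failure of unrelated evidence. Given (AGM), (PC4) and (Sym), a general guarantee of this protection amounts to a representation by ranks. One can then keep TPOs as states only by revising lexicographically by disbelieved sentences. If the ranks are real, no aggregation of the serial orders suffices.

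The postulates leave the penalties largely open. It would be useful to find a qualitative condition that makes $f$ a sum of weights of individual sentences, and another that makes it depend only on the current ranks and the input. We have also not classified the separable operators that are aggregative without being ordinal.

## Appendix: proofs

For a history $h$ over $V$, we write $h^k$ for the $\otimes$-product of $k$ copies of $h$ on disjoint copies of $V$. Worlds of the combined vocabulary are written as $k$-tuples of members of $W_V$.

### Proof of Proposition 1

The order of $\Psi_0$ has a single level. By AGM and DP, serial revision by an atom gives two levels, with the models of that atom at the bottom.

Let $S$ consist of three atoms. The first level of the aggregate contains all models of at least one of them. Call this atom $p$, and the others $q$ and $r$. A model of $p\wedge\neg q\wedge\neg r$ is then minimal among the $\neg r$-worlds. All $\neg r$-worlds falsify $\bigwedge S$, so $*'$ leaves their order unchanged. Hence $q$ is not believed after a further revision by $\{\neg r\}$.

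But (Irr), applied to $\langle\{q\},\varnothing\rangle$ and $\langle\{p,r\},\{\neg r\}\rangle$, requires that it be believed. ∎

### Proof of Theorem 1

**From ranks to postulates.** By (R1) and (R2), the models of $[h\cdot S]$ are the models of $S$ of least $\kappa_h$-rank. So (AGM) holds and $\kappa_h$ induces $\preccurlyeq_h$. Monotonicity of $f$ gives (PC4), and (R4) gives (Sym). By (R3), a world has rank $0$ for $h\otimes g$ iff it has rank $0$ for both $h$ and $g$. These two conditions concern disjoint sets of atoms, so (Irr) follows.

**From postulates to ranks.** Let $\circledast$ be separable. We proceed in five steps.

*(1) Independence.* Let $h$ and $g$ be over disjoint vocabularies $V$ and $U$. For $x,y\in W_V$ and $z\in W_U$, we claim that
$$(x,z)\preccurlyeq_{h\otimes g}(y,z)\quad\text{iff}\quad x\preccurlyeq_h y.$$
Pad $h$ and $g$ to equal length, and apply (Irr) to $h\cdot\{x\vee y\}$ and $g\cdot\{z\}$. Their product is $(h\otimes g)\cdot\{x\vee y,z\}$. So the minimal members of $\{(x,z),(y,z)\}$ restrict to exactly the minimal members of $\{x,y\}$, as claimed.

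*(2) Comparisons.* A *comparison* is a tuple $c=(V,h,x,y)$, with $h$ over $V$ and $x,y\in W_V$. We identify comparisons that differ by a permutation of the atoms. The *sign* $s(c)$ is $1$, $0$ or $-1$ according as $y\prec_h x$, $x\sim_h y$ or $x\prec_h y$. It is well defined by (Sym).

Put $-c=(V,h,y,x)$. After renaming to make the vocabularies disjoint, put
$$(V,h,x,y)+(U,g,z,w)=\big(V\cup U,\ h\otimes g,\ (x,z),\ (y,w)\big).$$
Addition is associative and commutative, negation distributes over it, and $s(-c)=-s(c)$. Two further facts hold.

(i) If $s(c),s(c')\ge0$, then $s(c+c')\ge0$, strictly if either sign is positive. Indeed, step (1) gives $(y,w)\preccurlyeq(x,w)\preccurlyeq(x,z)$, with the corresponding strictness. Applying this to negations as well, we see that adding a comparison of sign $0$ never changes a sign.

(ii) For $x_1,\dots,x_k\in W_V$ and $x_{k+1}=x_1$, the sum of the comparisons $(V,h,x_i,x_{i+1})$ has sign $0$. This sum compares $a=(x_1,\dots,x_k)$ with $\pi a=(x_2,\dots,x_k,x_1)$ under $h^k$, where $\pi$ permutes the copies cyclically. Since $\pi$ fixes $h^k$, it preserves the order, by (Sym). If $a\prec\pi a$, then $a\prec\pi a\prec\dots\prec\pi^ka=a$, which is impossible. The case $\pi a\prec a$ is the same. Taking $k=2$ gives $s(c-c)=0$.

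*(3) The group.* Write $c\approx c'$ iff $s(c-c')=0$. This relation is reflexive and symmetric. It is transitive and compatible with addition, by (i), (ii) and the identities
$$(c-c')+(c'-c'')=(c-c'')+(c'-c'),$$
$$(c+e)-(c'+e)=(c-c')+(e-e).$$
It also preserves signs: if $c\approx c'$, then
$$s(c)=s(c+(c'-c'))=s(c'+(c-c'))=s(c').$$
The $\approx$-classes therefore form an abelian group $G$. Its zero is the class of comparisons of sign $0$, and $-c$ represents the inverse of $c$. By (i), the classes of sign $1$ are closed under addition. Taking them as the positive elements makes $G$ an ordered abelian group.

*(4) The ranks.* Let $D_h(x,y)$ be the class of $(V,h,x,y)$. Enlarging $V$ adds a comparison whose history is empty, and this has sign $0$ because $\Psi_0$ is ignorant. So $D_h(x,y)$ is well defined for $x,y\in W$ and depends only on the atoms of $h$. By (ii),
$$D_h(x,y)+D_h(y,z)=D_h(x,z).$$

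Choose a minimal world $o$ and put $\kappa_h(x)=D_h(x,o)$. Then $\kappa_h(x)-\kappa_h(y)=D_h(x,y)$. So $\kappa_h$ induces $\preccurlyeq_h$, and (R1) holds. In each of (R3) and (R4), the two sides have the same differences by construction, and both have minimum $0$. They are therefore equal.

*(5) The dynamics.* Fix $h$ and $S$ over $V$, and put
$$\Delta(x)=\kappa_{h\cdot S}(x)-\kappa_h(x).$$
Suppose that $(S\mid y)\subseteq(S\mid x)$, and let $h'$ be a disjoint copy of $h$. Under $h\otimes h'$ we have $(x,y)\sim(y,x)$. By (PC4), $(x,y)\preccurlyeq(y,x)$ under $(h\otimes h')\cdot S$. This history is $(h\cdot S)\otimes h'$, so (R3) and (R4) give
$$\kappa_{h\cdot S}(x)+\kappa_h(y)\le\kappa_{h\cdot S}(y)+\kappa_h(x).$$
That is, $\Delta(x)\le\Delta(y)$. In particular, $\Delta$ is constant on cells.

By (AGM), the worlds of posterior rank $0$ are exactly the $\kappa_h$-minimal models of $S$. So $\Delta=-\kappa_h(S)$ on the models of $S$, and all other worlds have positive posterior rank. Thus (R2) holds with
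$$f(T)=\max\{\Delta(x)+\kappa_h(S)\ :\ S\setminus(S\mid x)\subseteq T\}.$$

**Uniqueness.** Consider any assignment that satisfies (R1), (R3) and (R4) and induces the orders $\preccurlyeq_h$. An element of the group generated by its ranks has the form $\sum_i\varepsilon_i\kappa_{h_i}(x_i)$, with $\varepsilon_i=\pm1$.

Let $H$ be the product of disjoint copies of the $h_i$, and let $o_i$ be $\preccurlyeq_{h_i}$-minimal. Let the $i$-th coordinates of worlds $a$ and $b$ be $x_i$ and $o_i$ if $\varepsilon_i=1$, and $o_i$ and $x_i$ otherwise. The sum equals $\kappa_H(a)-\kappa_H(b)$, so its sign is fixed by $\preccurlyeq_H$.

Corresponding sums in two such assignments therefore have the same sign. Mapping each sum to its counterpart is the required isomorphism. ∎

### Proof of Proposition 2

Take serial histories as states. Associate with each a list of TPOs on $W$, called *layers*, and compare two worlds by the first layer that does not tie them. The initial list is empty.

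Ordinarily, an input $A$ adds at the front a layer whose levels are the $A$-worlds and, above them, the rest. There is one exception. Suppose that all atoms of $A$ occur in an earlier input $B$, and that no other earlier input shares an atom with $B$. Then $B$ was itself an ordinary input, and we replace its layer by the natural revision of that layer by $A$.

An ordinary step is a lexicographic revision. In an exceptional step, the combined order inherits the DP conditions from the altered layer. No other layer depends on the atoms of $B$, so all minimal worlds satisfy $A$. Since the order among $A$-worlds is unchanged, they are exactly the previously minimal $A$-worlds. So AGM and DP hold, and (Sym) is clear.

Whether a step is exceptional is unaffected by evidence in a disjoint vocabulary. When two lists over disjoint vocabularies are interleaved, a world is minimal iff it is minimal for both. So (Irr) holds.

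Finally, revise by $p\leftrightarrow q$ and then by $p$. The second step breaks the tie between $p\wedge q$ and $\neg p\wedge\neg q$, but keeps the tie between $p\wedge\neg q$ and $\neg p\wedge q$. Ranks satisfying (R1) and (R2) would induce these orders, and a rigid shift of the $\neg p$-worlds cannot do both things. ∎

### Moves

The following consequence of (R2) is used repeatedly. Let $C\subseteq W_V$ be a nonempty set of worlds of equal rank. To *move* $C$ is to revise by $\{C\}$. This gives $C$ rank $0$. It adds a common amount $\mu=f(\{C\})-\kappa_h(C)$ to all other ranks, leaving them positive. We call $\mu$ the *margin* of the move.

If $\kappa_h(C)=0$, then $\mu=f(\{C\})\ge0$. Otherwise some world outside $C$ had rank $0$, so $\mu>0$.

### Proof of Theorem 2

Take a representation whose group $G$ is generated by the ranks. In (Arch), put $\alpha=\kappa_h(A)$ and $\beta=\kappa_g(B)$, both of which are positive. Among the models of the final input, the best $B$-world has rank $\beta$ and the best $\neg B$-world has rank $n\alpha$. So (Arch) says that $\beta<n\alpha$ for some $n$.

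By the uniqueness argument above, every positive element of $G$ is a difference $\kappa_H(a)-\kappa_H(b)$. By (R2), this is the rank of the disbelieved sentence $a$ after a further revision by $\{a\vee b\}$. Hence (Arch) holds iff $G$ is Archimedean.

Hölder's theorem [16] states that an ordered abelian group is Archimedean iff it embeds in $(\mathbb R,+,\le)$, and that the embedding is unique up to a positive factor. With Theorem 1, this proves the equivalence and (a).

(b) Let $\sigma$ be a strictly increasing map on the positive integers. Let $\sigma h$ place the $t$-th input of $h$ at position $\sigma(t)$, with empty inputs in the gaps. Since $\Psi_{\sigma h}=\Psi_h$, the assignment $h\mapsto\kappa_{\sigma h}$ induces the orders $\preccurlyeq_h$. It also satisfies (R1), (R3) and (R4). By the uniqueness argument and Hölder's theorem, there is $c_\sigma>0$ such that $\kappa_{\sigma h}=c_\sigma\kappa_h$ for all $h$.

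Let $\tau(1)=1$, and $\tau(t)=\sigma(t)$ for $t\ge2$. The map $\tau$ fixes $\langle\{p\}\rangle$, so $c_\tau=1$. The maps $\sigma$ and $\tau$ agree on $\langle\varnothing,\{p\}\rangle$, so $c_\sigma=c_\tau=1$. Empty inputs at the end change nothing, by (R2).

(c) Let $h$ and $g$ be over $V$, padded to a common length $m$. Let $h'$ consist of $m$ empty inputs followed by a copy of $h$ on fresh atoms. If $\Psi_h=\Psi_g$, then $h\otimes h'$ and $g\otimes h'$ lead to the same state.

By (b), $\kappa_{h'}$ is a copy of $\kappa_h$, so this state ties $(x,y)$ with $(y,x)$. Thus $\kappa_g(x)+\kappa_h(y)=\kappa_g(y)+\kappa_h(x)$ for all $x$ and $y$. Both functions have minimum $0$, so they coincide.

(d) Take distinct worlds $x,y,u$ over two atoms, and move $\{x\}$ and $\{y\}$ alternately. Every move after the first has a positive margin, so the rank of $u$ strictly increases. By (c), the resulting states are distinct. ∎

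### Proof of Proposition 3

The constraints define a closed convex set of weight vectors. It contains the vector with all weights equal to $\kappa(S)+1$. So the minimiser exists and is unique, and (R1), (R2) and (R4) are immediate.

We prove (R3) by induction along the histories. Let $\kappa=\kappa_1+\kappa_2$ and $S=S_1\cup S_2$ split over disjoint vocabularies. For any weights, the candidate posterior is the sum of the two candidate posteriors of the parts. The $i$-th of these has minimum $0$ on the models of $S_i$.

If both parts meet their constraints, then both are nonnegative, and the sum meets its constraints. Conversely, suppose that the sum meets its constraints. Fixing a model of $S_2$ at which the second part vanishes shows that the first part meets its constraints, and likewise for the second.

So the feasible set is a product. The objective is a sum over the two factors, so the minimiser is the pair of separate minimisers. This proves (R3), and Theorems 1 and 2 apply.

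Finally, revise twice by $\{p\leftrightarrow q\}$ and then by $\{p,\neg\neg q\}$. All weights equal $1$, so $\neg p\wedge\neg q$ has rank $2$ and $p\wedge\neg q$ has rank $3$. A further revision by $\{\neg q\}$ yields $\neg p$, contrary to (P). ∎

### Proof of Theorem 3

Suppose that $\circledast$ is aggregative, and take a real-valued representation. Let $\delta>0$ be the rank of $\neg q$ after the history $\langle\{q\}\rangle$. By (R4), it is the same for every atom $q$.

Let $V=\{p_1,\dots,p_5\}$, let $h$ be over $V$, and let $Q$ be a finite set of other atoms. By (R3) and Theorem 2(b),
$$\kappa_{h\cdot Q}(x)=\kappa_h(x)+\delta\cdot|\{q\in Q: x\not\models q\}|.\tag{1}$$

Call two histories over $V$ *alike* if, for all $x,y\in W_V$, their ranks agree on the signs of $\kappa(x)-\kappa(y)$ and $\kappa(x)-\kappa(y)-\delta$. This equivalence relation has finitely many classes.

By (1), histories that are alike have the same order on $W_{V\cup Q}$, and the same order after revision by any one member of $Q$. By aggregativity, they have the same order after revision by $Q$. Take $|Q|=n$, and compare $x$, with all of $Q$ true, against $y$, with all of $Q$ false. This shows:

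> (†) Histories that are alike agree on the sign of $\kappa(x)-\kappa(y)-n\delta$, for all $n\ge1$ and all $x,y\in W_V$.

We refute (†) in each of two cases.

*Case 1: the ranks of histories over $V$ are unbounded.* Then they are unbounded within a single class. All members of that class have the same order. Let $x$ be maximal and $y$ minimal in it. Choose $h$ in the class, then $n$ with $\kappa_h(x)<n\delta$, and then $g$ in the class with $\kappa_g(x)>n\delta$. This contradicts (†).

*Case 2: these ranks are bounded.* Let $v$ falsify exactly $p_1$ and $p_2$, and let $u$ falsify all five atoms. List the other worlds of $W_V$ as $w_1,\dots,w_{30}$. Consider the two histories
$$\langle\{p_1,\dots,p_4\}\rangle\qquad\text{and}\qquad\langle\{p_1,\dots,p_5\}\rangle.$$
In both, $\kappa(v)=2\delta$. The difference $\kappa(u)-\kappa(v)$ is $2\delta$ in the first and $3\delta$ in the second.

Extend each history by repeating the cycle of moves $\{w_{30}\},\dots,\{w_1\}$. This never changes $\kappa(u)-\kappa(v)$. After each cycle, the order is
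$$w_1\prec\dots\prec w_{30}\prec v\prec u.$$

The rank of $v$ is $2\delta$ plus the sum of all margins so far. Margins are nonnegative and ranks are bounded, so in each of the two sequences some cycle has total margin less than $\delta$. Stop at the end of that cycle. Every $w_i$ had rank $0$ at some point during the cycle, so it now has rank less than $\delta$. Meanwhile $\kappa(v)\ge2\delta$.

In both resulting histories, therefore, the ranks of two distinct worlds differ by less than $\delta$ if both are among the $w_i$, and by more than $\delta$ otherwise. The orders also agree, so the histories are alike. Yet $\kappa(u)-\kappa(v)-2\delta$ is zero in the first and positive in the second, contradicting (†). ∎

### Proof of Theorem 4

Fix a separable ordinal operator and a rank representation. For positive $\alpha,\beta\in G$, write $\alpha\ll\beta$ iff $n\alpha<\beta$ for all $n\ge1$. The *range* of a history is its greatest rank. As before, $\Delta=\kappa_{h\cdot S}-\kappa_h$.

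The idea is that one TPO can be reached with many different rank functions, and an ordinal operator has to revise them all alike.

**Lemma 1.** *Let $d=\Delta(y)-\Delta(x)>0$ and $\gamma=\kappa_h(u)-\kappa_h(v)>0$. Then $d\ll\gamma$ or $\gamma\ll d$.*

*Proof.* Otherwise there are positive integers $M$ and $N$ with
$$\gamma<Md<N\gamma.$$
Let $H=h^{2M+2N+1}$, and let $T$ be the union of the copies of $S$ in its first $M$ coordinates. For $0\le k\le2N+1$, let $z_k$ consist of $k$ copies of $u$ followed by $2N+1-k$ copies of $v$. With exponents denoting repeated coordinates, put
$$a_k=(x^M,y^M,z_k),\qquad b_k=(y^M,x^M,z_k).$$

Up to a common constant, $a_k$ and $b_k$ both have rank $k\gamma$ under $H$. Up to another, they have ranks $k\gamma$ and $k\gamma+Md$ under $H\cdot T$. So, whenever the indices are in range,
$$a_k\sim_H b_k,\qquad a_{k+1}\prec_{H\cdot T}b_k,\qquad b_l\prec_{H\cdot T}a_{l+N}.$$

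Now let $g$ be any history over the combined vocabulary with $\preccurlyeq_g\,=\,\preccurlyeq_H$. Put $\lambda_k=\kappa_g(a_k)=\kappa_g(b_k)$. The $a_k$ all lie in one cell of $T$, and so do the $b_k$. Revising $g$ by $T$ thus raises the $b_k$ relative to the $a_k$ by a single amount $e$. By ordinality, $\lambda_{k+1}<\lambda_k+e$ and $\lambda_l+e<\lambda_{l+N}$. Hence
$$\lambda_{k+1}-\lambda_k<\lambda_{l+N}-\lambda_l\qquad(0\le k\le2N,\ \ 0\le l\le N+1).\tag{2}$$

We construct a history $g$ that violates (2). Let $C_0\prec C_1\prec\cdots$ be the levels of $\preccurlyeq_H$, and let $C_{j+1}$ contain $a_{N+1}$. Then $a_N$ lies at or below $C_j$, and $j\ge1$.

A *round* consists of moving $C_j,C_{j-1},\dots,C_0$, in that order. It restores the order $\preccurlyeq_H$ and preserves all rank differences above $C_j$. So after any number of rounds, starting from $H$, we still have $\lambda_{k+1}-\lambda_k=\gamma$ for $k\ge N+1$. Write $\kappa$ for the current ranks. Applying (2) with $(k,l)=(N+1,0)$ and with $(k,l)=(N,N+1)$ gives
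$$\kappa(C_j)\ge\lambda_N-\lambda_0>\gamma,\tag{3}$$
$$\kappa(C_{j+1})-\kappa(C_j)\le\lambda_{N+1}-\lambda_N<N\gamma.\tag{4}$$

The first move of a round lowers $C_j$ to rank $0$ and raises $C_{j+1}$. The remaining moves preserve the difference between them. By (3), each round therefore increases $\kappa(C_{j+1})-\kappa(C_j)$ by more than $\gamma$. After $N$ rounds this contradicts (4). ∎

**Lemma 2.** *Let $h$ be over $V$, with levels $C_0\prec\dots\prec C_r$, and let $0\le j<r$. There is a history $g$ over $V$ with the same order, whose range is less than $2(\kappa_g(C_{j+1})-\kappa_g(C_j))$.*

*Proof.* Let $\rho=\kappa_h(C_r)$. Move $C_r$, with margin $\mu>0$. The two cells are shifted relative to each other by $\rho+\mu>\rho$. By Lemma 1, $\rho\ll\rho+\mu$, so $\mu>\rho$.

Next move $C_{r-1},\dots,C_{j+1}$, if there are any such levels. The order is now
$$C_{j+1}\prec\dots\prec C_r\prec C_0\prec\dots\prec C_j.$$
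Let $\tau>\rho$ be the current rank of $C_0$, and put $D=C_0\cup\dots\cup C_j$. The ranks in $D$ lie in $[\tau,\tau+\rho]$, and the others lie in $[0,\tau)$.

Finally revise by $\{D\}$, with penalty $d$. By (R2), $d>\tau$, so Lemma 1 gives $\tau\ll d$. The ranks in $D$ now lie in $[0,\rho]$, and the others lie in $[d-\tau,d)$. The original order is thus restored. The range is less than $d$, and the gap between $C_j$ and $C_{j+1}$ is at least $d-2\tau$. Since $d>4\tau$, twice this gap exceeds $d$. ∎

**Lemma 3.** *If $y\prec_hx$ and $x\preccurlyeq_{h\cdot S}y$, then $\preccurlyeq_{h\cdot S}$ puts the whole cell of $x$ strictly below the whole cell of $y$.*

*Proof.* Apply Lemma 2, with $C_j$ the level of $y$. By ordinality, we may replace $h$ by the resulting history. Then $\gamma=\kappa_h(x)-\kappa_h(y)$ is positive, and $2\gamma$ exceeds the range.

The hypothesis gives $d=\Delta(y)-\Delta(x)\ge\gamma$. By Lemma 1, $\gamma\ll d$. So the two cells are shifted relative to each other by more than the range. ∎

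**Lemma 4.** *Let $h$ have range $\rho>0$, and let $d=\Delta(y)-\Delta(x)>0$. Then either $\rho\ll d$, or $d$ is smaller than every positive difference of $\kappa_h$-ranks.*

*Proof.* Suppose that $d\ge\gamma=\kappa_h(u)-\kappa_h(v)>0$. For $n\ge1$, take $h^{n+2}$ and revise by the copy of $S$ in the first coordinate. Before this revision,
$$(y,x,v,v,\dots,v)\prec(x,y,u,v,\dots,v).$$
Afterwards the second world is at least as plausible as the first, because $d\ge\gamma$.

Let $t$ and $o$ have $\kappa_h$-ranks $\rho$ and $0$. By Lemma 3, after the revision
$$(x,y,t,\dots,t)\prec(y,x,o,\dots,o).$$
In terms of ranks, this says that $n\rho<d$. ∎

We can now prove the theorem. Let $\rho$ be the range of $h$, and $f$ a penalty function for $h$ and $S$. For $T,T'\subseteq S$, define
$$T\sqsubseteq_1T'\quad\text{iff}\quad f(S\setminus T)-f(S\setminus T')\le n\rho\ \text{ for some } n\ge1,$$
$$T\sqsubseteq_2T'\quad\text{iff}\quad f(S\setminus T)\le f(S\setminus T').$$
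Both relations are TPOs.

If $(S\mid x)$ is strictly below $(S\mid y)$ in $\sqsubseteq_1$, then $\Delta(y)-\Delta(x)>\rho$, so $x\prec_{h\cdot S}y$.

If they are tied in $\sqsubseteq_1$, then $|\Delta(y)-\Delta(x)|\le n\rho$ for some $n$. This quantity is either zero or, by Lemma 4, smaller than every positive prior difference. So a strict prior comparison of $x$ and $y$ is preserved, while a prior tie is resolved by $\sqsubseteq_2$.

Finally, if $\neg A\in[h]$, then some $\neg A$-world lies strictly below all $A$-worlds. Since $A\in[h\cdot\{A\}]$, the order $\sqsubseteq_1$ must put $\{A\}$ strictly below $\varnothing$. The revision is therefore lexicographic. ∎

### Proof of Corollary 1

First let the language be infinite. Part (b) is Theorem 4.

For (a), treat the values $\kappa_h(x)$, for $h\in\mathcal H$ and $x\in W_V$, as unknowns. Require them to induce the given orders, to vanish on minimal worlds, to depend only on the atoms of $h$, and to satisfy the relevant instances of (R3) and (R4). For each $h\cdot S\in\mathcal H$, require also that $\Delta(x)\le\Delta(y)$ whenever $(S\mid y)\subseteq(S\mid x)$. As in step (5) of Theorem 1, this secures (R2).

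These requirements form a finite homogeneous system of linear equations and weak or strict inequalities, with integer coefficients. By Theorem 1, it has a solution in an ordered abelian group. If it had no rational solution, Fourier–Motzkin elimination would derive $0>0$ by addition and multiplication by positive integers. Such a derivation is valid in every ordered abelian group, which is a contradiction. Clearing denominators gives an integer solution.

Now suppose that there are counterexamples on arbitrarily large finite languages. Rename the additional atoms so that these languages increase to the infinite one. Pass to a subsequence on which the same part, (a) or (b), fails.

There are only countably many statements of the form $A\in[h]$. By diagonalisation, pass to a further subsequence on which each has an eventually constant truth value. These values define an operator on the infinite language, whose states are histories with the empty inputs deleted.

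Each instance of the four postulates, and of ordinality, involves finitely many histories and can be checked one finite vocabulary at a time. For (Sym), note that on finitely many atoms any permutation agrees with a permutation of each sufficiently large finite language. The limit operator is therefore separable, and it is ordinal if the counterexamples are.

Its orders on $W_V$, for $h\in\mathcal H$, agree with those of all sufficiently late counterexamples. These orders determine the orders on larger vocabularies, by step (1) of Theorem 1, which also holds in finite languages. They therefore determine whether the conclusions of (a) and (b) hold. So the limit operator is a counterexample too, contrary to the infinite case. ∎
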